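# First Impressions Count: Linear Bandits Robust to ε-Contamination Without the √d Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contamination model of Niss and Tewari, an adversary who knows all past and future rewards may alter what the learner observes, provided that at every time at most an $\varepsilon$ fraction of each action's rewards has been altered. We ask what this constraint is worth when the $K$ actions share $d$-dimensional linear features. In the neighbouring models of misspecification and Huber contamination, regret of order $\varepsilon\sqrt d\,T$ is unavoidable. Here it can be avoided: up to logarithmic factors, the minimax regret is

$$\sqrt{dT}+\varepsilon T+\min\big\{\varepsilon\sqrt d\,T,\ (\varepsilon d)^{1/4}T^{3/4},\ \sqrt{KT}\big\}.$$

We also determine the cost of not knowing $\varepsilon$. For every policy, one member of our one-parameter family of algorithms is as good at all $\varepsilon$ simultaneously, up to logarithmic factors. In particular, insisting on optimal regret without contamination turns the $T^{3/4}$ term into $\varepsilon^{1/3}d^{1/6}T^{5/6}$. Finally, allowing one extra contaminated reward per action restores the $\sqrt d$ penalty.

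## 1 INTRODUCTION

In a contaminated stochastic bandit, rewards are drawn from fixed distributions, but an adversary may replace some of them before the learner sees them. Niss and Tewari (2020) allow the replacements to be unbounded and chosen with knowledge of the future. Their only restriction is on the contaminated proportion, and it applies *to each action at each time*. For unrelated actions they report regret $\tilde O(\sqrt{KT}+\varepsilon T)$.

Their motivating application is choosing among student-written explanations from unreliable ratings. If every student contributes an explanation, then $K$ is comparable to $T$ and this bound says nothing. The natural remedy is to share information between explanations through features.

Existing theory suggests that sharing is expensive. An error of $\varepsilon$ on each sampled action can become an error of $\varepsilon\sqrt d$ on an unsampled one, and under misspecification no algorithm can prevent this (Du et al., 2020; Lattimore et al., 2020). With 100 features, ten percent contamination would make such guarantees vacuous.

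We show that the Niss–Tewari model behaves differently. A proportion that never exceeds $\varepsilon$ must be zero until an action has been played $1/\varepsilon$ times. For a single action this does not improve the attainable accuracy. With shared features, the early plays of many actions can be pooled.

Pooling has a cost. Accuracy $\Delta$ takes about $d/\Delta^2$ clean samples, and hence a panel of about $\varepsilon d/\Delta^2$ distinct actions. A well-chosen panel predicts every action outside it, but its own members may each need $1/\Delta^2$ plays. Balancing the resulting regret $\varepsilon d/\Delta^3$ against $\Delta T$ gives $(\varepsilon d)^{1/4}T^{3/4}$. We prove that this calculation gives the true rate. Once $T$ exceeds $d/\varepsilon^3$ by a polylogarithmic factor, our regret is $O(T\varepsilon\sqrt{\log(e/\varepsilon)})$, which is unavoidable even with two actions.

Early feedback may be more reliable than later feedback in other settings too.

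**New listings:** A product or advertisement may receive some traffic before it attracts fraud.

**Audited responses:** A platform may check the first few ratings of every item by hand.

## 2 PROBLEM SETTING

This section adds linear features to the contaminated game and defines the performance measure.

**Notation** Throughout, $K\ge d\ge2$, $T\ge d$ and $\varepsilon\in[0,1]$. We write $N_a(t)$ for the number of plays of action $a$ up to time $t$, and set

$$\lambda=\log(4KT^4),\qquad h(\varepsilon)=\varepsilon\sqrt{\log(e/\varepsilon)},\qquad h(0)=0.$$

The function $h$ is increasing on $[0,1]$. The letters $c,C$ denote positive absolute constants, and a tilde hides powers of $\log(KT)$.

### 2.1 ε-CONTAMINATED LINEAR BANDITS

Action $a\in[K]$ has a known feature $\phi_a\in\mathbb R^d$; features need not be distinct. Its reward distribution $D_a$ is 1-sub-Gaussian with mean $\mu_a=\langle\phi_a,\theta\rangle\in[-1,1]$, where $\theta$ is unknown. Let $\mu^*=\max_a\mu_a$, and call $\mu^*-\mu_a$ the gap of $a$.

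> **Algorithm 1: Contaminated Linear Bandits**
>
> Independent rewards $r_a(t)\sim D_a$ are drawn for all $a\in[K]$, $t\in[T]$. This table is shown to the adversary.
>
> For $t=1,\dots,T$:
> 1. The learner chooses $A_t$, possibly using private randomness.
> 2. The adversary sees $A_t$ and chooses $x_t\in\mathbb R$.
> 3. The learner sees only $x_t$.

Let $C_a(t)$ count the rounds $s\le t$ with $A_s=a$ and $x_s\ne r_a(s)$. The adversary must satisfy

$$C_a(t)\le\varepsilon N_a(t)\qquad\text{for all }a\in[K],\ t\in[T].\tag{2.1}$$

### 2.2 NOTION OF REGRET

We use the uncontaminated regret of Kapoor et al. (2019) and Niss and Tewari (2020),

$$T\mu^*-\mathbb E\sum_{t=1}^T r_{A_t}(t).$$

For fixed $K,d,T$, let $R(\pi,\varepsilon)$ be its supremum for policy $\pi$ over features, reward distributions and adversaries satisfying (2.1).

An adversary who knows the table can make $A_t$ depend on the rewards at time $t$. Our upper bound therefore assumes neither that the collected samples are independent nor that regret equals the expected sum of gaps.

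## 3 RELATED WORK

We review the two usual ways of perturbing a linear bandit, then the tools we borrow, then contaminated bandits.

### 3.1 MISSPECIFIED LINEAR BANDITS

When the means are uniformly within $\varepsilon$ of a linear function, phased elimination has regret $\tilde O(\sqrt{dT}+\varepsilon\sqrt d\,T)$ without knowing $\varepsilon$. This is tight when $K$ is comparable to $T$ (Lattimore et al., 2020). The lower bound, building on Du et al. (2020), hides a good action among nearly orthogonal ones. We use both phased elimination and this geometry. Under (2.1), however, every action in the construction leaks information, which limits how many actions the construction can contain.

### 3.2 CORRUPTED LINEAR BANDITS

For total corruption $\Gamma$ by an adversary who sees the action, the optimal additional regret is $\tilde\Theta(d\Gamma)$ (Bogunovic et al., 2021; He et al., 2022; Di and Gu, 2026). If the adversary moves first, it is $\tilde\Theta(\sqrt d\,\Gamma)$ (Liu et al., 2024). With bounded rewards and $\Gamma=\varepsilon T$, these results give $d\varepsilon T$ and $\sqrt d\,\varepsilon T$.

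Bogunovic et al. and He et al. also show that an unknown budget has a cost. Our lower bound uses a regret guarantee on one instance to limit exploration, as in the Pareto arguments of Lattimore (2015) and Zhu and Nowak (2022).

### 3.3 ROBUST STATISTICS AND EXPERIMENTAL DESIGN

The three lemmas of Section 4.1 are standard in substance. For trimmed means under contamination, see Lugosi and Mendelson (2021). The determinant exchange argument appears in Madan et al. (2019) and Bhaskara et al. (2023). The martingale method for permutations is due to Maurey (1979). The general idea of combining a little trusted data with much untrusted data was developed by Charikar et al. (2017).

### 3.4 CONTAMINATION ROBUST BANDITS

Altschuler et al. (2019), Wu et al. (2023) and Agrawal et al. (2024) study unrelated actions under a Bernoulli, or Huber, adversary. This adversary controls each reward independently with probability $\varepsilon$.

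Kapoor et al. (2019) also treat linear rewards, bounding the contaminated fraction of *all* observations at each time. Gupta et al. (2019) point out that a constraint of this kind excludes early corruption. Imposing it per action protects each action's first plays whenever they occur. We know of no earlier work that uses this to remove the dimension from the linear term.

## 4 MAIN RESULTS

We first describe the estimators, then the algorithm, then the matching lower bounds. Full proofs are in the appendices.

### 4.1 CONTAMINATION ROBUST ESTIMATORS

#### 4.1.1 Trimmed Mean

For $x\in\mathbb R^n$, let $\operatorname{tm}_\alpha(x)$ be the average that remains after deleting the $\lfloor\alpha n\rfloor$ smallest and $\lfloor\alpha n\rfloor$ largest entries. We compare it with the clean *sample* mean, so that noise can later cancel across actions.

**Lemma 1 (Trimmed mean stability).** *Let $\alpha\le1/4$, and let $x,y\in\mathbb R^n$ differ in at most $\alpha n$ coordinates. For all $\mu\in\mathbb R$ and $\tau\ge0$,*

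$$|\operatorname{tm}_\alpha(x)-\bar y|\le8\alpha\tau+\frac3n\sum_{i=1}^n(|y_i-\mu|-\tau)_+.$$

#### 4.1.2 Panel Regression

An optimal design may sample a few actions many times each. We need a design that spreads its samples over many distinct actions.

**Lemma 2 (Panels).** *Let $\mathcal A\subseteq[K]$ and let $k\ge2d$ be an integer. There is $P\subseteq\mathcal A$ of size $\min\{k,|\mathcal A|\}$ such that every $a\in\mathcal A\setminus P$ has a representation*

$$\phi_a=\sum_{b\in P}w_{ab}\phi_b,\qquad \|w_a\|_2^2\le\frac{2d}k,\qquad\|w_a\|_1\le\sqrt{2d}.$$

We call $P$ a *$k$-panel* of $\mathcal A$. The lemma makes no promise about members of $P$, so we estimate them directly.

#### 4.1.3 Shuffled Samples

Playing each batch in random order gives concentration even after conditioning on the whole reward table.

**Lemma 3 (Shuffling).** *Fix $v\in\mathbb R^N$ and numbers $z_i(t)$ with $|z_i(t)|\le\sqrt{2\lambda}$ for $i,t\in[N]$. Let $\sigma$ be a uniform permutation of $[N]$ and $Z=\sum_iv_iz_i(\sigma(i))$. With probability at least $1-2e^{-\lambda}$,*

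$$|Z-\mathbb EZ|\le4\lambda\|v\|_2.$$

### 4.2 PANEL ELIMINATION

The algorithm has one parameter $B\in[\sqrt{dT},T]$, roughly the regret we accept when there is no contamination. It does not use $\varepsilon$.

Let $L=\lfloor\log_2(B/d)\rfloor$. For each level $\ell=0,\dots,L$, define

$$\delta_\ell=\lambda2^{-\ell},\qquad j(\ell)=\max\Big\{0,\Big\lceil\frac{3\ell-L}2\Big\rceil\Big\},\qquad k_\ell=2d\cdot4^{\ell-j(\ell)}.$$

Note that $j(\ell)\le\ell$. The trimming proportions are

$$\alpha_\ell=\max\{\alpha\in[0,1/4]:h(\alpha)\le\delta_\ell\},\qquad\beta_\ell=\min\{1/4,\ \delta_\ell/\sqrt{\lambda d}\}.$$

> **Algorithm 2: Panel Elimination, $\pi_B$**
>
> Set $\mathcal A_0=[K]$. Stop whenever round $T$ has been played.
>
> For phases $p=0,\dots,L$:
> 1. For every level $\ell$ with $j(\ell)=p$, choose a $k_\ell$-panel $P_\ell$ of $\mathcal A_p$, with coefficients $w^\ell$.
> 2. Let $S_p$ be the union of these panels and $P_p\cap\mathcal A_p$.
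> 3. Play each $b\in S_p$ exactly $4^p$ times, arranging all these plays in a fresh uniformly random order. Call the observations $x_b^p$.
> 4. For $a\in\mathcal A_p\cap P_p$, set $\hat\mu_a=\operatorname{tm}_{\alpha_p}(x_a^p)$.
> 5. For $a\in\mathcal A_p\setminus P_p$, set $\hat\mu_a=\sum_{b\in P_p}w^p_{ab}\operatorname{tm}_{\beta_p}(x_b^{j(p)})$.
> 6. Set $\mathcal A_{p+1}=\{a\in\mathcal A_p:\hat\mu_a\ge\max_{b\in\mathcal A_p}\hat\mu_b-70\delta_p\}$.
>
> Play one action of $\mathcal A_{L+1}$ in all remaining rounds.

Each panel is used twice. In the early phase $j(\ell)$, when its members have been played least, it supplies regression data for everything outside it. In phase $\ell$, its surviving members are measured individually. That second measurement may be contaminated, but its error is never extrapolated.

Our bounds involve the quantity

$$\psi(\varepsilon,B)=\min\Big\{\varepsilon\sqrt d,\ \Big(\frac{\varepsilon d}B\Big)^{1/3},\ \frac KB\Big\},$$

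which is at most 1 when $B\ge\sqrt{dT}$.

**Theorem 1 (Panel Elimination uncontaminated regret).** *For every $B\in[\sqrt{dT},T]$ and every $\varepsilon\in[0,1]$,*

$$R(\pi_B,\varepsilon)\le C\big(\lambda^2B+Th(\varepsilon)+\lambda T\psi(\varepsilon,B)\big).$$

*Proof sketch.* Direct estimates are accurate while $\delta_p\gtrsim h(\varepsilon)$. Regression causes no trouble in three cases: the amplified bias is small, phase $j(p)$ was entirely clean, or the panel contains every active action. These cases give the three terms of $\psi$. While the estimates are accurate, each phase costs $O(\lambda B)$. By the time they can fail, every survivor has gap $O(h(\varepsilon)+\lambda\psi)$. ∎

### 4.3 OPTIMALITY

**Theorem 2 (Lower bounds).** *For every policy $\pi$ and every $\varepsilon\in[0,1]$:*

*(a) $R(\pi,\varepsilon)\ge R(\pi,0)\ge\sqrt{dT}/40$.*

*(b) $R(\pi,\varepsilon)\ge Th(\varepsilon)/12$.*

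*(c) If $B\ge\sqrt{dT}$ and $R(\pi,0)\le B$, then*

$$R(\pi,\varepsilon)+B\ge c\,T\psi(\varepsilon,B)/\sqrt\lambda.$$

Part (a) is classical, and part (b) adapts the usual two-point argument to (2.1). Part (c) is the new bound. None of the adversaries in the proof looks at future rewards.

**Corollary 1 (Every policy is matched).** *For every policy $\pi$ there is $B$ such that*

$$R(\pi_B,\varepsilon)\le C\lambda^2R(\pi,\varepsilon)\qquad\text{for all }\varepsilon\in[0,1].$$

**Corollary 2 (Known contamination).**

$$\inf_\pi R(\pi,\varepsilon)=\tilde\Theta\Big(\sqrt{dT}+\varepsilon T+\min\big\{\varepsilon\sqrt d\,T,\ (\varepsilon d)^{1/4}T^{3/4},\ \sqrt{KT}\big\}\Big).$$

**Corollary 3 (Unknown contamination).** *Among policies with $R(\pi,0)=\tilde O(\sqrt{dT})$, the best possible $R(\pi,\varepsilon)$ is*

$$\tilde\Theta\Big(\sqrt{dT}+\varepsilon T+\min\big\{\varepsilon\sqrt d\,T,\ \varepsilon^{1/3}d^{1/6}T^{5/6},\ K\sqrt{T/d}\big\}\Big).$$

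*The choice $B=\sqrt{dT}$ attains this for all $\varepsilon$ at once.*

**Corollary 4 (Any number of actions).** *There is a policy, not depending on $\varepsilon$, whose regret is at most $C\big(d^{9/4}T^{3/4}\log^2T+Th(\varepsilon)\big)$, however large $K$ is.*

**Remark** One might expect (2.1) to be interchangeable with a Bernoulli adversary, or at least to be insensitive to rounding. With shared features, neither is true.

**Theorem 3 (One extra contaminated reward).** *If (2.1) is relaxed to $C_a(t)\le\lceil\varepsilon N_a(t)\rceil$, every policy has worst-case regret at least*

$$c\min\big\{T,\ \varepsilon T\sqrt{d/\lambda},\ \sqrt{KT}\big\}.$$

*The same bound holds against a Bernoulli adversary.*

The Bernoulli case is essentially the lower bound of Lattimore et al. (2020). The rounded case rests on an exact way of erasing a small bias with at most one change per block of plays (Lemma 4).

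## 5 COMPARISON OF RATES

We report no simulations and instead compare the proved rates. Take $K=T$ and ignore logarithmic factors. When $\varepsilon$ is known and $\varepsilon d\le1$, Corollary 2 has four regimes.

| Horizon | Minimax regret |
|---|---|
| $T\le\varepsilon^{-2}$ | $\sqrt{dT}$ |
| $\varepsilon^{-2}\le T\le\varepsilon^{-3}/d$ | $\varepsilon\sqrt d\,T$ |
| $\varepsilon^{-3}/d\le T\le d\varepsilon^{-3}$ | $(\varepsilon d)^{1/4}T^{3/4}$ |
| $T\ge d\varepsilon^{-3}$ | $\varepsilon T$ |

When $\varepsilon d>1$, the second regime disappears and the third begins at $T=d/\varepsilon$.

For a single example, let $\varepsilon=d^{-1/2}$ and $K=T=d^{5/2}$.

| Setting | Best possible regret |
|---|---|
| No contamination | $T^{7/10}$ |
| Constraint (2.1), tuned to $\varepsilon$ | $T^{4/5}$ |
| Constraint (2.1), also optimal without contamination | $T^{5/6}$ |
| Rounded constraint or Bernoulli adversary | $T$ |

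All the upper bounds quoted in Sections 3.1 and 3.2 are of order at least $T$ in this example.

## 6 DISCUSSION

We have determined, up to logarithmic factors, the minimax regret of linear bandits under the Niss–Tewari constraint and the full trade-off across contamination levels. The dimension affects how long it takes to reach regret $O(h(\varepsilon))$ per round, but it does not affect that level. Adapting to $\varepsilon$ is free under misspecification and has a polynomial cost here.

**Limitations** Our rates match up to powers of $\log(KT)$, so they do not settle the dependence on $d$ for exponentially many actions. The constants are too large for classroom-sized horizons. Theorem 3 also shows that the gain depends on each action's earliest feedback being clean, which is an assumption to check in an application.

Two directions seem worth pursuing.

**Changing action sets** Panels are chosen in advance from a fixed set. It is open whether the same rates hold when the available actions change from round to round.

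**Choosing what to audit** Constraint (2.1) acts like a free audit of each action's first plays. A learner facing a Bernoulli adversary could instead pay to audit selected observations. We do not know the best trade-off between audits and regret.

## A Proofs

### A.1 Lemma 1

By translation, assume $\mu=0$. Put $q=\lfloor\alpha n\rfloor$ and $E=\frac1n\sum_i(|y_i|-\tau)_+$.

At most $q$ coordinates differ, so the order statistics satisfy $y_{(i-q)}\le x_{(i)}\le y_{(i+q)}$ for $q<i\le n-q$. Hence $\operatorname{tm}_\alpha(x)$ lies between the average of the $n-2q$ smallest entries of $y$ and the average of the $n-2q$ largest.

For any index set $I$ of size $2q$, we have $|\bar y|\le\tau+E$ and $|\sum_{i\in I}y_i|\le2q\tau+nE$. Therefore

$$\Big|\frac{\sum_{i\notin I}y_i}{n-2q}-\bar y\Big|=\frac{|2q\bar y-\sum_{i\in I}y_i|}{n-2q}\le\frac{4q\tau+(2q+n)E}{n/2}\le8\alpha\tau+3E.\qquad∎$$

### A.2 Lemma 2

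Assume $|\mathcal A|>k$, since otherwise $P=\mathcal A$ works. Work in the span of the features of $\mathcal A$, of dimension $r\le d$. The case $r=0$ is trivial.

Choose $P$ of size $k$ maximizing the determinant of $V=\sum_{b\in P}\phi_b\phi_b^\top$. Then $V$ is invertible. Put $w_{ab}=\phi_a^\top V^{-1}\phi_b$, so that

$$\sum_{b\in P}w_{ab}\phi_b=\phi_a,\qquad\sum_{b\in P}w_{ab}^2=w_{aa},\qquad\sum_{b\in P}w_{bb}=r.$$

For $a\in\mathcal A\setminus P$ and $b\in P$, maximality and the matrix determinant lemma give

$$1\ge\frac{\det(V+\phi_a\phi_a^\top-\phi_b\phi_b^\top)}{\det V}=(1+w_{aa})(1-w_{bb})+w_{ab}^2.$$

Summing over $b\in P$ yields $k\ge(1+w_{aa})(k-r)+w_{aa}$. Thus

$$\|w_a\|_2^2=w_{aa}\le\frac r{k-r+1}\le\frac{2d}k.$$

Cauchy–Schwarz gives the $\ell_1$ bound. Only single exchanges were used, so a local maximum with $V$ invertible also suffices. ∎

### A.3 Lemma 3

Let $M=\sqrt{2\lambda}$ and assume $v\ne0$. Relabel so that $|v_1|\ge|v_2|\ge\cdots$, and reveal $\sigma(1),\sigma(2),\dots$ in order.

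Given the first $i-1$ values, take two possible values $s,s'$ of $\sigma(i)$. Exchanging $s$ and $s'$ is a bijection between the corresponding completions. It changes term $i$ and one later term, so it changes $Z$ by at most $4M|v_i|$.

The $i$th increment of the Doob martingale therefore lies, conditionally, in an interval of length $4M|v_i|$. Azuma–Hoeffding gives

$$\mathbb P(|Z-\mathbb EZ|>u)\le2\exp\Big(-\frac{u^2}{8M^2\|v\|_2^2}\Big).$$

Take $u=4\lambda\|v\|_2$. ∎

### A.4 Theorem 1

Write $\xi_a(t)=r_a(t)-\mu_a$, $M=\sqrt{2\lambda}\le\lambda$ and $\psi=\psi(\varepsilon,B)$.

**Step 1: the schedule.** We have $B/2<d2^L\le B$, $L+1\le T$ and $L+2\le\lambda$. Since $2j(\ell)\ge3\ell-L$, we get $k_\ell\le2B2^{-\ell}$. Only levels $\ell\ge p$ contribute to $S_p$, so

$$|S_p|\le4B2^{-p}.\tag{A.1}$$

If $j(\ell)\ge1$, then $2j(\ell)\le3\ell-L+1$, and so

$$4^{j(\ell)}<\frac{4d\,8^\ell}B,\qquad k_\ell>\frac{B2^{-\ell}}2.\tag{A.2}$$

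**Step 2: from regret to gaps.** Let $\mathcal H_p$ be generated by the reward table, the adversary's randomness and the orders drawn before phase $p$. Given $\mathcal H_p$, the set $S_p$, the panels chosen in phase $p$ and the phase's time interval are fixed. The order of play is still uniform. In particular, each $A_t$ in the phase is conditionally uniform on $S_p$.

Let $\Xi=\max_{a,W}|\sum_{t\in W}\xi_a(t)|$, where $W$ ranges over intervals in $[T]$. The conditional expectation of $\sum_t\xi_{A_t}(t)$ over a phase is an average of such interval sums, even if the phase is cut off at $T$. Its absolute value is thus at most $\Xi$. The same holds for the rounds after phase $L$.

The sub-Gaussian maximal inequality gives $\mathbb E\Xi\le\sqrt{2T\log(2KT^2)}\le\sqrt{2T\lambda}$. Hence

$$\Big|\mathbb E\sum_{t=1}^T\xi_{A_t}(t)\Big|\le(L+2)\sqrt{2T\lambda}\le\lambda^2B.\tag{A.3}$$

It remains to bound the expected sum of gaps. If $\varepsilon>1/8$, this sum is at most $2T\le16Th(\varepsilon)$. From now on assume $\varepsilon\le1/8$.

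**Step 3: a good reward table.** Put $\tau_p=\sqrt{2\log(e/\alpha_p)}$ and $g_p(z)=\min\{(|z|-\tau_p)_+,M\}$. Then

$$\mathbb Eg_p(\xi_a(t))\le\int_{\tau_p}^\infty2e^{-u^2/2}\,du\le\frac2{\tau_p}e^{-\tau_p^2/2}\le\alpha_p.$$

Let $G$ be the event that, for all actions $a$, levels $p$ and nonempty intervals $W\subseteq[T]$,

$$\Big|\frac1{|W|}\sum_{t\in W}\xi_a(t)\Big|\le\frac M{\sqrt{|W|}},\qquad\frac1{|W|}\sum_{t\in W}g_p(\xi_a(t))\le\alpha_p+\frac\lambda{\sqrt{|W|}}.$$

Each inequality of the first kind fails with probability at most $2e^{-\lambda}$. By Hoeffding's inequality, each of the second kind fails with probability at most $e^{-\lambda}$. So $\mathbb P(G^c)\le2KT^3e^{-\lambda}$.

Taking $|W|=1$ shows that all $|\xi_a(t)|\le M$ on $G$. The truncation in $g_p$ then has no effect.

**Step 4: good samples.** Condition on $\mathcal H_p$, and suppose that $G$ holds and that phase $p$ is nonempty and fits within the horizon. Its interval $W$ has length $|S_p|4^p$. Let $\bar\xi_b^p$ be the average true noise over the plays of $b$ in this phase.

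Fix an $\mathcal H_p$-measurable vector $w\in\mathbb R^{S_p}$. The conditional mean of $\sum_bw_b\bar\xi_b^p$ has absolute value at most

$$\|w\|_1M/\sqrt{|W|}\le M2^{-p}\|w\|_2.$$

Apply Lemma 3, giving each play of $b$ the weight $w_b4^{-p}$. These weights have norm $2^{-p}\|w\|_2$. With conditional probability at least $1-2e^{-\lambda}$,

$$\Big|\sum_bw_b\bar\xi_b^p\Big|\le5\lambda2^{-p}\|w\|_2.$$

We use this for coordinate vectors in phase $\ell$, and for the panel coefficients in phase $j(\ell)$. The latter satisfy $\|w_a^\ell\|_2\le2^{j(\ell)-\ell}$. This gives

$$|\bar\xi_a^\ell|\le5\delta_\ell\quad(a\in S_\ell),\qquad\Big|\sum_{b\in P_\ell}w^\ell_{ab}\bar\xi_b^{j(\ell)}\Big|\le5\delta_\ell\quad(a\in\mathcal A_{j(\ell)}\setminus P_\ell).\tag{A.4}$$

For $a\in S_\ell$, the average of $g_\ell(\xi_a(t))$ over its plays in phase $\ell$ has conditional mean at most $\alpha_\ell+\delta_\ell$. Another application of Lemma 3 gives

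$$4^{-\ell}\sum_{t\text{ in phase }\ell:\,A_t=a}(|\xi_a(t)|-\tau_\ell)_+\le\alpha_\ell+5\delta_\ell.\tag{A.5}$$

We have used Lemma 3 at most $3KT$ times. Let $G'$ be the event that $G$ holds and that (A.4) and (A.5) hold for all completed phases. Then

$$1-\mathbb P(G')\le(2KT^3+6KT)e^{-\lambda}\le1/T.$$

**Step 5: accuracy.** By the end of phase $p$, no action has been played more than $2\cdot4^p$ times. By (2.1), each $x_b^p$ has at most $2\varepsilon4^p$ contaminated entries.

Call level $p$ *safe* if $2\varepsilon\le\alpha_p$ and at least one of the following holds:

$$\text{(i) }2\varepsilon\le\beta_p,\qquad\text{(ii) }2\varepsilon4^{j(p)}<1,\qquad\text{(iii) }k_p\ge K.$$

We claim that on $G'$, every estimate at a safe level has error at most $35\delta_p$.

For $a\in\mathcal A_p\cap P_p$, apply Lemma 1 with $\mu=\mu_a$ and $\tau=\tau_p$. Together with (A.4) and (A.5), it gives

$$|\hat\mu_a-\mu_a|\le5\delta_p+8\alpha_p\tau_p+3(\alpha_p+5\delta_p)\le20\delta_p+15h(\alpha_p)\le35\delta_p.$$

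Now let $a\in\mathcal A_p\setminus P_p$. Under (iii) there is no such action, because $P_p=\mathcal A_{j(p)}\supseteq\mathcal A_p$. Under (i), at most a $\beta_p$ fraction of each $x_b^{j(p)}$ is contaminated. Under (ii), none of it is.

In either case, Lemma 1 with $\tau=M$ puts each trimmed mean within $8\beta_pM$ of $\mu_b+\bar\xi_b^{j(p)}$. Linearity gives $\mu_a=\sum_bw^p_{ab}\mu_b$. Therefore

$$|\hat\mu_a-\mu_a|\le5\delta_p+\sqrt{2d}\cdot8\beta_pM\le21\delta_p,$$

which proves the claim.

**Step 6: the first unsafe level.** Suppose level $p$ is unsafe. If $2\varepsilon>\alpha_p$, then $\delta_p<h(2\varepsilon)\le2h(\varepsilon)$, because $2\varepsilon\le1/4$.

Otherwise (i), (ii) and (iii) all fail. Failure of (i) gives $\delta_p<2\varepsilon\sqrt{\lambda d}$. Failure of (ii) forces $j(p)\ge1$, so (A.2) applies, and the failures of (ii) and (iii) give

$$2^{-p}<2(\varepsilon d/B)^{1/3},\qquad2^{-p}<2K/B.$$

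In this case $\delta_p\le2\lambda\psi$.

Let $p^*$ be the first unsafe level. If there is none, set $p^*=L+1$ and $\delta_{L+1}=\lambda2^{-L-1}<\lambda d/B$. In all cases,

$$\delta_{p^*}\le2h(\varepsilon)+2\lambda\psi+\lambda d/B.\tag{A.6}$$

**Step 7: summing the gaps.** Work on $G'$. If an optimal action is active at a safe level $p$, Step 5 shows that it survives, and that every survivor has gap at most $140\delta_p=280\delta_{p+1}$. By induction, for each $p\le p^*$ that is reached, all gaps in $\mathcal A_p$ are at most $280\delta_p$. The base case holds because gaps are at most 2.

By (A.1), each phase $p<p^*$ costs at most

$$4B2^{-p}\cdot4^p\cdot280\lambda2^{-p}=1120\lambda B.$$

All later plays lie in $\mathcal A_{p^*}$ and together cost at most $280T\delta_{p^*}$. The complement of $G'$ contributes at most 2 in expectation. Combining these bounds with (A.3), (A.6), $L+1\le\lambda$ and $dT/B\le B$ proves the theorem. ∎

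### A.5 Theorem 2

The adversaries below use only rewards that have already been played, including the current one. Regret therefore equals the expected sum of gaps. We may also regard the true rewards on successive plays of each action as independent i.i.d. sequences. Parts (b) and (c) are trivial for $\varepsilon=0$, so there we assume $\varepsilon>0$.

**Part (a).** The first inequality holds because the adversary may do nothing. By Lattimore and Szepesvári (2020, Theorem 15.2), if $T\ge d-1$, every policy has regret at least $\sqrt{(d-1)T}/27$ on some $d$-armed unit-variance Gaussian bandit with means in $[0,1]$. Use the standard basis vectors as features, repeating them to obtain $K$ actions.

**Part (b).** Put $\rho=\varepsilon/2$, $H=\sqrt{2\log(1/\rho)}$ and $g=\rho H/2$. Action 1 has feature $e_1$. All other actions have feature $e_2$ and constant reward $g$. In instance 0, action 1 always pays 0. In instance 1, it pays $H$ with probability $\rho$ and 0 otherwise. All means lie in $[0,1]$.

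The Kearns–Saul inequality (Kearns and Saul, 1998; Berend and Kontorovich, 2013) says that a Bernoulli($\rho$) variable is sub-Gaussian with variance proxy

$$\frac{1-2\rho}{2\log((1-\rho)/\rho)},$$

read as $1/4$ at $\rho=1/2$. This is at most $1/(2\log(1/\rho))$, because $-\log(1-\rho)\le2\rho\log(1/\rho)$ for $\rho\le1/2$. So the rewards are 1-sub-Gaussian.

In instance 1, the adversary replaces $H$ by 0 whenever (2.1) permits. Let $Y_n$ count the $H$'s among the first $n$ rewards of action 1. The averages $Y_n/n$ form a nonnegative reverse martingale with mean $\rho$. Doob's inequality gives

$$\mathbb P(Y_n\le\varepsilon n\text{ for all }n\le T)\ge1-\rho/\varepsilon=1/2.$$

This event is independent of the learner's randomness. On it every $H$ is hidden, so the learner acts exactly as in instance 0.

Let $N$ be the expected number of plays of action 1 in instance 0. The two regrets are at least $gN$ and $g(T-N)/2$. The larger is at least $gT/3\ge Th(\varepsilon)/12$.

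**Part (c).** We first show how to erase a small bias within a hard budget.

**Lemma 4 (Hiding a bias with one change).** *Let $m\ge1$ be an integer and $|\nu|\le1/m$. Suppose $m$ independent signs with mean $\nu$ arrive one at a time. There is an online randomized rule that changes at most one of them and outputs $m$ independent uniform signs.*

*Proof.* By symmetry assume $\nu>0$; the case $\nu=0$ is trivial. Let $s_i$ be the conditional probability, given the first $i-1$ outputs, that a change has already been made. Thus $s_1=0$. At step $i$, if no change has been made and the input is $+1$, flip it with probability

$$q_i=\frac\nu{(1+\nu)(1-s_i)}.$$

Given the previous outputs, a flip occurs with probability $(1-s_i)\frac{1+\nu}2q_i=\nu/2$. The next output is therefore conditionally uniform.

By Bayes' rule, $s_{i+1}=s_i(1+\nu)$ after output $+1$, and $s_{i+1}=s_i(1-\nu)+\nu$ after output $-1$. In both cases $s_{i+1}\le s_i+\nu$. Inductively, $s_i\le(m-1)\nu\le1-\nu$ for $i\le m$. Hence $q_i\le1$ and the rule is well defined. ∎

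*The instances.* Let $\Delta=\psi(\varepsilon,B)/(200\sqrt\lambda)\le1/200$. If $\Delta T\le16B$, the claim already holds. Otherwise $\Delta B\ge16B^2/T\ge1$, and

$$k:=\lceil64\Delta B\rceil\le65\Delta B<K.$$

There are unit vectors $u_1,\dots,u_k\in\mathbb R^{d-1}$ with $|\langle u_a,u_b\rangle|\le\gamma:=\sqrt{8\lambda/d}$ for $a\ne b$. Indeed, for independent normalized sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2e^{-2\lambda}$, and there are at most $K^2/2$ pairs.

Give action $a\le k$ the feature $(u_a,0)$. Give the remaining *default* actions the feature $(0,1)$. All rewards take values $\pm1$. Consider the following instances.

- In instance 0, $\theta=(0,\Delta)$ and there is no contamination. Each action $a\le k$ has mean 0 and gap $\Delta$.
- In instance $i\in[k]$, $\theta=(2\Delta u_i,\Delta)$. Action $i$ is optimal with mean $2\Delta$, and the default actions have gap $\Delta$.

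*The adversary.* Let $m=\lceil1/\varepsilon\rceil\le2/\varepsilon$. In instance $i$, each action $a\in[k]\setminus\{i\}$ has mean $\nu_a$ with

$$|\nu_a|\le2\Delta\gamma\le\varepsilon/2\le1/m.$$

Split the plays of each such action into consecutive blocks of length $m$. Leave the first block alone and apply Lemma 4 independently to every later block. Among the first $n$ plays, at most $\lceil n/m\rceil-1\le\varepsilon n$ are changed, so (2.1) holds.

*Information.* Let $\mathbb P_i$ be the law of the observed history in instance $i$. Observations differ in law from instance 0 only on action $i$ and on the first $m$ plays of the other actions in $[k]$. The divergence from a uniform sign to a sign of mean $\nu$ is $-\frac12\log(1-\nu^2)$, which is at most $\nu^2$ for $|\nu|\le1/2$.

Since $R(\pi,0)\le B$, we have $\sum_{a\le k}\mathbb E_0N_a(T)\le B/\Delta$. Choose $i$ with $\mathbb E_0N_i(T)\le B/(k\Delta)$. The chain rule gives

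$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{4\Delta B}k+4km\Delta^2\gamma^2\le\frac1{16}+\frac{4160\,\lambda\Delta^3B}{\varepsilon d}\le\frac18.$$

By Pinsker's inequality, the total variation distance is at most $1/4$.

Let $F$ be the event that default actions are played at least $T/2$ times. Markov's inequality gives $\mathbb P_0(F^c)\le2B/(\Delta T)\le1/8$. Hence $\mathbb P_i(F)\ge5/8$, and the regret in instance $i$ is at least $\Delta T/4$. ∎

### A.6 Corollaries 1–4

**Corollary 1.** Take $B=\min\{T,\max\{R(\pi,0),\sqrt{dT}\}\}$. By Theorem 2(a,b), both $B$ and $Th(\varepsilon)$ are at most $40R(\pi,\varepsilon)$. If $B=T$, then $T\psi(\varepsilon,B)\le B$. Otherwise $R(\pi,0)\le B$, and Theorem 2(c) gives $T\psi(\varepsilon,B)\le C\sqrt\lambda\,R(\pi,\varepsilon)$. Now apply Theorem 1. ∎

For the next two proofs, note that $\varepsilon T\le Th(\varepsilon)\le\sqrt\lambda\,(1+\varepsilon T)$. The second inequality follows by treating $\varepsilon\ge1/T$ and $\varepsilon<1/T$ separately.

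**Corollary 2.** The case $\varepsilon=0$ follows from Theorems 1 and 2(a). Otherwise let

$$Q=\min\{\varepsilon\sqrt d\,T,\ (\varepsilon d)^{1/4}T^{3/4},\ \sqrt{KT}\}\le T.$$

The map $B\mapsto T\psi(\varepsilon,B)$ is the minimum of three nonincreasing functions whose fixed points are the three terms above. It is therefore at most $Q$ for $B\ge Q$, and at least $Q$ for $B\le Q$.

For the upper bound, use Theorem 1 with $B=\max\{\sqrt{dT},Q\}$.

For the lower bound, fix $\pi$ and put $B=\max\{\sqrt{dT},R(\pi,\varepsilon)\}\le40R(\pi,\varepsilon)$. Either $B\ge Q$, or Theorem 2(c) gives $2B\ge cQ/\sqrt\lambda$. Parts (a) and (b) supply the other two terms. ∎

**Corollary 3.** The minimum in the statement equals $T\psi(\varepsilon,\sqrt{dT})$, so Theorem 1 gives the upper bound.

Suppose $R(\pi,0)\le B:=\kappa\sqrt{dT}$, where $\kappa\ge1$ is polylogarithmic. Then $B\le40\kappa R(\pi,\varepsilon)$ and $\psi(\varepsilon,B)\ge\psi(\varepsilon,\sqrt{dT})/\kappa$. Theorem 2(c) yields

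$$R(\pi,\varepsilon)\ge\frac{c\,T\psi(\varepsilon,\sqrt{dT})}{\kappa^2\sqrt\lambda}.$$

Parts (a) and (b) again supply the other terms. ∎

**Corollary 4.** On the span of the features, define the norm

$$\|x\|=\sup\{|\langle x,\vartheta\rangle|:\max_a|\langle\phi_a,\vartheta\rangle|\le1\}.$$

Every feature lies in its unit ball. Keep a maximal set of actions whose features are $1/T$-separated, adding arbitrary actions if fewer than $d$ are kept. By volume comparison, at most $(1+2T)^d$ actions are kept. The best of them has gap at most $1/T$, so the restriction costs at most 1 in regret.

On the reduced set, $\lambda\le Cd\log T$. Run $\pi_B$ with $B=d^{1/4}T^{3/4}$, for which $T\psi(\varepsilon,B)\le T(d/B)^{1/3}=B$. Theorem 1 gives the bound. ∎

## B Relationship of (2.1) to Its Rounded and Bernoulli Versions

We prove Theorem 3. Use the instances of Theorem 2(c) with $k=K-1$ and

$$\Delta=\frac1{200}\min\big\{1,\ \varepsilon\sqrt{d/\lambda},\ \sqrt{K/T}\big\}.$$

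We may assume $\varepsilon>0$. As before, $|\nu_a|\le\varepsilon/2\le1/m$ for $a\in[k]\setminus\{i\}$ in instance $i$.

Under the rounded constraint, apply Lemma 4 to every block, including the first. At most $\lceil n/m\rceil\le\lceil\varepsilon n\rceil$ of the first $n$ plays are changed.

A Bernoulli adversary instead replaces a reward of such an action by an independent sign with mean $-(1-\varepsilon)\nu_a/\varepsilon$. On all other actions, and in instance 0, it supplies a fresh draw from the true distribution.

In both models, the observations in instance $i$ now differ in law from those in instance 0 only on action $i$. Choose $i$ with $\mathbb E_0N_i(T)\le T/k$. Then

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\Delta^2T/k\le1/8.$$

If the regret in instance 0 is at least $\Delta T/16$, we are done. Otherwise $\mathbb P_0(F^c)\le1/8$ by Markov's inequality. Pinsker's inequality then gives $\mathbb P_i(F)\ge5/8$, and the regret in instance $i$ is at least $\Delta T/4$. ∎
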